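# The Computational Price of Distributional Control: A Square-Root Law for the Soft HJB Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of solving Halperin's soft HJB equation, which describes entropy-regularized control of a utility of the total cost. We consider drift-controlled diffusions with finitely many actions, a fixed temperature, Lipschitz coefficients, and a bounded number of noiseless coordinates in which the running cost is semiconcave. The utility is convex, nondecreasing, and affine outside a bounded interval. Let $\Lambda(\rho)$ be its largest curvature at scales above $\rho$. We prove that the number $\mathcal N$ of coefficient evaluations needed to find the value within $1/d$ in dimension $d$ satisfies

$$\kappa\sqrt{\Lambda(d^{-1/700})}\,/\log d-1\;\le\;\log \mathcal N\;\le\;K\big(\sqrt{\Lambda(1/d)}+\log d\big)\log^3 d ,$$

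with constants that do not depend on the utility. The cost is therefore quasi-polynomial exactly when the curvature grows at most polylogarithmically. This covers risk-neutral control and utilities with a bounded second derivative. On the same class of models, the shortfall utility behind CVaR requires $\exp(d^{\Omega(1)})$ evaluations and is PSPACE-hard, already with two actions and one noiseless coordinate.

## 1 Introduction

Distributional reinforcement learning (RL) aims to control the whole law of the total cost rather than its mean. Halperin [1] formulated this task in continuous time. The accumulated cost $C_t$ is added to the state, a convex function $U$ is applied to its final value, and deviations from a behavioral policy are penalized by relative entropy. The optimal cost solves a semilinear PDE, the soft HJB equation.

Only one variable is added, and $U$ enters only through a terminal condition. On this basis, [1] argues that distributional control is computationally no harder than risk-neutral control, and proposes neural solvers for high dimensions.

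For grid methods, one more variable costs one more factor of the grid size. In high dimensions the matter is less clear. The standard guarantees for Monte Carlo and neural methods require noise in every direction in which the equation is nonlinear. The soft HJB equation is nonlinear in $\partial J/\partial C$, and $C_t$ has no noise of its own.

This paper determines, up to logarithmic factors and a polynomial change of scale, how the logarithm of the cost depends on the utility. It grows as the square root of the curvature of $U$. Smooth utilities obey the same quasi-polynomial bound as the expected cost, whereas a single kink makes the same class of models intractable for every algorithm.

Sect. 2 defines the problem and states the results. Sect. 3 constructs the solver, Sect. 4 constructs the hard instances, and Sect. 5 summarizes.

### 1.1 Contributions of this work

All results concern the models and utilities of Sect. 2, with access to the coefficients by evaluation.

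- We prove upper and lower complexity bounds that both grow as $\exp\sqrt{\Lambda}$, up to logarithmic factors in the exponent (Theorem 1). They characterize the utilities with quasi-polynomial cost (Corollary 2).
- We show that shortfall control is PSPACE-hard at polynomial accuracy. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, its value functions cannot be uniformly approximated to that accuracy by ReLU networks of polynomial description length (Theorem 3).
- We identify the source of hardness. With one controlled noiseless coordinate, the accumulated cost can serve as the memory of the verifier in an interactive proof. Curvature $\Lambda$ pays for about $\sqrt\Lambda/\log\Lambda$ rounds.
- We prove a Riccati estimate, valid for arbitrarily degenerate control directions, which yields the matching exponent in the upper bound (Lemma 5).

### 1.2 Related work

#### 1.2.1 Distributional and risk-sensitive control

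State augmentation for utilities of the total cost is classical [2]. CVaR minimization reduces to shortfall minimization and a search over the threshold [3]. The risk-neutral soft HJB equation appears in [4]. Marthe, Garivier and Vernade [5] characterize the objectives that dynamic programming can optimize without augmentation. Hardness results for explicit finite models, such as [6, 7], concern exact answers or numbers written in binary. Our accuracy is only polynomial, and the augmented state is fully observed.

#### 1.2.2 High-dimensional PDEs and stochastic control

Multilevel Picard methods have polynomial cost for a class of heat equations with gradient-dependent nonlinearities [8]. Neural approximation bounds for nondegenerate HJB equations are given in [9]. These results do not cover a controlled noiseless direction.

Hutzenthaler and Nguyen [10] show that the multilevel Picard scheme can suffer from the curse of dimensionality for an HJB equation. Their result concerns that scheme, while our lower bound applies to all algorithms. For stochastic packing with general exogenous information, [11] obtains a cost of the form $\exp(\mathrm{poly}(1/\varepsilon))$ by recursive simulation. PSPACE-hardness of decisions under uncertainty goes back to [12].

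#### 1.2.3 Techniques

The rate $\nu\log(1/\nu)$ for vanishing viscosity with convex Hamiltonians is due to Chaintron and Daudin [13] and to Cirant and Goffi [14]. Lemma 5 is an estimate of this type, with a random environment and explicit dependence on the curvature.

The interpretation of policy iteration as Newton's method is from [15], and nested simulation of policy iteration is used in [16]. The transforms in Lemma 6 are familiar from quadratic BSDEs [17]. The games in Sect. 4.1 use secret sharing [18] and the interactive proofs of [19, 20, 21].

## 2 Complexity of the soft HJB equation

### 2.1 The control problem

Fix an inverse temperature $\beta>0$ and a constant $L\ge30$. The letters $K$ and $\kappa$ denote positive constants that depend only on $\beta$ and $L$, and may change from line to line. Norms are Euclidean or Frobenius.

The action set is finite. The behavioral policy $\pi_0$ is a fixed distribution with $\pi_0(a)\ge1/L$. The state consists of $Y_t\in\mathbb R^d$ and of noiseless coordinates $q_t\in\mathbb R^k$, $k\le L$, such as inventories. On $[0,1]$,

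$$
\begin{aligned}
dY_t&=\mu(t,Y_t)\,dt+\sigma(t,Y_t)\big(dW_t+\theta(t,Y_t,\pi_t)\,dt\big),\\
dq_t&=g(t,Y_t,\pi_t)\,dt,\\
dC_t&=\big(c_0(t,Y_t,q_t)+c_1(t,Y_t,\pi_t)\big)\,dt .
\end{aligned}\tag{1}
$$

A coefficient evaluated at $\pi$ means its average over $a\sim\pi$. Starting from zero, the optimal cost is

$$
J=\inf_\pi\ \mathbb E\Big[U(C_1)+\frac1\beta\int_0^1\mathrm{KL}(\pi_t\|\pi_0)\,dt\Big].\tag{2}
$$

Controls are progressively measurable for any filtration in which $W$ is a Brownian motion. The associated dynamic programming equation is the soft HJB equation of [1], with zero discount rate and terminal value $U(C)$:

$$
-\partial_tJ=\mu\cdot\nabla_yJ+\tfrac12\mathrm{tr}(\sigma\sigma^TD_y^2J)+c_0\,\partial_CJ-\frac1\beta\log\sum_a\pi_0(a)\,e^{-\beta(\sigma\theta_a\cdot\nabla_yJ+g_a\cdot\nabla_qJ+c_{1,a}\partial_CJ)} .
$$

Our proofs use only Eq. (2). Let $\mathcal M_d$ be the class of models satisfying the following conditions.

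- **(A1)** $|\mu|,|\sigma|\le d$, and $|\theta|,|\sigma\theta|,|g|,|c_0|,|c_1|\le L$.
- **(A2)** The functions $\mu+\sigma\theta,\ \sigma,\ g,\ c_0,\ c_1$ are $L$-Lipschitz in $(y,q)$ and $d$-Lipschitz in $t$.
- **(A3)** The function $c_0-L|q|^2/2$ is concave in $q$.

### 2.2 The square-root law

A *utility* is a convex nondecreasing function $U$ that is affine on $(-\infty,0]$ and has slope one on $[1,\infty)$. Its curvature above scale $\rho$ is

$$
\Lambda_U(\rho)=\sup_{z\in\mathbb R,\ r\ge\rho}\frac{U(z+r)+U(z-r)-2U(z)}{r^2}\ \le\ \frac1\rho .
$$

Let $\mathcal N_U(d)$ be the least number of points at which a randomized algorithm must evaluate the coefficients in order to return $J$ within $1/d$, with probability at least $2/3$, for every model in $\mathcal M_d$. A finer accuracy $\varepsilon$ is covered by adding idle coordinates until $d\ge1/\varepsilon$.

**Theorem 1.** *For every utility $U$ and every $d\ge K$,*

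$$
\kappa\,\frac{\sqrt{\Lambda_U(d^{-1/700})}}{\log d}-1\ \le\ \log\mathcal N_U(d)\ \le\ K\Big(\sqrt{\Lambda_U(1/d)}+\log d\Big)\log^3d .
$$

*The upper bound also holds for the total number of real operations, function evaluations and random draws. The lower bound holds already for two actions, $k=1$, $\mu=\theta=c_1=0$, and a diagonal volatility $\sigma(t)\succeq I$.*

**Corollary 2.**

1. *$\mathcal N_U(d)$ is quasi-polynomial in $d$ if and only if $\Lambda_U(\rho)$ is bounded by a power of $\log(1/\rho)$ as $\rho\to0$.*
2. *Let $U(z)=z_+^p/p$ for $z\le1$. Then $\log\mathcal N_U(d)=O(\log^4d)$ for $p\ge2$, and $\log\mathcal N_U(d)\ge d^{\Omega(1)}$ for $1\le p<2$.*
3. *Let $U''=\lambda$ on $[0,1/\lambda]$ and $U''=0$ elsewhere, with $\lambda$ large. For $d=\lceil(2\lambda)^{700}\rceil$,*

$$\kappa\sqrt\lambda/\log\lambda\le\log\mathcal N_U(d)\le K\sqrt\lambda\,\log^3\lambda .$$

*Proof.* Part 1 follows from Theorem 1 because $\Lambda_U$ is monotone. In part 2, $\Lambda_U$ is bounded for $p\ge2$, while $\Lambda_U(\rho)\ge\rho^{p-2}/p$ for $\rho\le1$. In part 3, $\Lambda_U(\rho)=\lambda$ for $\rho\le1/(2\lambda)$. ∎

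Part 3 shows that the square root cannot be replaced by a better power in either bound.

**Theorem 3.** *Let $U(z)=(z-\frac12)_+$. Approximating $J$ within $1/d$ is PSPACE-hard for models in $\mathcal M_d$ whose coefficients are given by polynomial-time programs.*

*Moreover, there is a sequence of such models with the following property. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, their optimal costs, as functions of $Y_0\in[-d,d]^d$, cannot be uniformly approximated within $1/d$ by ReLU networks whose size and weight bit length are polynomial in $d$.*

Both bounds use the following smoothing. Let $T$ be the difference of two independent uniform variables on $[0,1]$, and put $U_r(z)=\mathbb E\,U(z+rT)$. Then $|U_r-U|\le r/3$, and

$$
U_r''(z)=\frac{U(z+r)+U(z-r)-2U(z)}{r^2},\qquad \mathrm{Lip}(U_r'')\le\frac2{r^2}.\tag{3}
$$

## 3 Solving the soft HJB equation with vanishing noise

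We add noise of variance proportional to $\nu$ to $z=(q,C)$, only in the directions that the actions can move. Policy iteration converges quickly once its error is a small multiple of $\nu$. The main task is to show that $\nu$ can be lowered rapidly without leaving this regime.

### 3.1 A chain with matched noise

Let $d$ be large, and set

$$\lambda=1+\Lambda_U(1/d)\le 1+d,\qquad n=d^{10},\qquad h=1/n,\qquad \nu\in[d^{-3},1].$$

Replace $U$ by $U_{1/(4d)}$. Second differences of a convex function increase with $r$, so now $0\le U''\le16\lambda$. Mollify $c_0$ in $q$ at scale $d^{-2}$, so that $-Kd^2I\preceq D_q^2c_0\preceq LI$.

Write $f_a=(g_a,c_{1,a})$, let $\bar f$ be its $\pi_0$-average, and put

$$S(t,y)=\sum_b(f_b-\bar f)(f_b-\bar f)^T .$$

At step $i$, with coefficients evaluated at time $ih$, action $a$ produces the transition

$$
\begin{aligned}
y'&=y+h\mu+\sqrt h\,\sigma\,(\omega+\sqrt h\,\theta_a),\\
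z'&=z+hc_0e_C+h\bar f+\sqrt{\nu h}\sum_b(f_b-\bar f)\big(\zeta_b+\sqrt{h/\nu}\,\mathbf 1_{b=a}\big).
\end{aligned}\tag{4}
$$

Here $(\omega,\zeta)$ is standard Gaussian and $e_C$ is the unit vector of the cost coordinate. Denote this kernel by $P_a=P_a^\nu$, and let $P_\pi=\sum_a\pi(a)P_a$. The optimal values satisfy $J_n^\nu=U(C)$ and $J_i^\nu=\mathcal T_\nu J^\nu_{i+1}$, where

$$
\mathcal T_\nu V=\min_\pi\Big\{P_\pi V+\frac h\beta\mathrm{KL}(\pi\|\pi_0)\Big\}=-\frac h\beta\log\sum_a\pi_0(a)e^{-\beta P_aV/h}.\tag{5}
$$

We call the minimizer *greedy* for $V$, and write $\pi^*$ for the policy that is greedy for $J^\nu$.

An action only shifts $(\omega,\zeta)$, and a Gaussian shift of squared length $s$ has $\chi^2$-divergence $e^s-1$. Data processing and convexity give $\chi^2(P_a\|P_\pi)\le K_0h/\nu$ for all $a$ and $\pi$. For the $y$-marginals the bound is $Kh$.

Put $\tau=\nu/(2\beta K_0)$. The triangle inequality in $L^2(P_{\pi'})$ and Pinsker's inequality yield

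$$
\chi^2(P_\pi\|P_{\pi'})\le\frac{K_0h}{\nu}\|\pi-\pi'\|_1^2\le\frac h{\beta\tau}\min\{\mathrm{KL}(\pi\|\pi'),\mathrm{KL}(\pi'\|\pi)\}.\tag{6}
$$

We repeatedly use the inequality $|(P-P')\varphi|^2\le\chi^2(P\|P')\,\mathrm{Var}_{P'}\varphi$.

**Lemma 4.** *For $\nu=d^{-3}$, the value $J_0^\nu(0)$ is within $1/(4d)$ of the original $J$.*

*Proof.* The two smoothings change $J$ by at most $1/(12d)+Kd^{-2}$.

Given a continuous-time control, let $\bar\pi_i$ be its average over the preceding step, with $\bar\pi_0=\pi_0$. By convexity this does not increase the entropy cost. Conversely, given a policy $\bar\pi_i$ for the chain, hold it constant during step $i$.

In both cases, drive the two systems by the same Brownian increments. Let $X$ be the full continuous state and $b$ its drift. Increments of $X$ over two steps are $O(d\sqrt h)$ in $L^2$, and $b$ is affine in $\pi$. Hence, uniformly in $j$,

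$$\int_0^{jh}b(t,X_t,\pi_t)\,dt-h\sum_{i<j}b(ih,X_{ih},\bar\pi_i)=O(d\sqrt h)\quad\text{in }L^2 .$$

The same bound holds for the discretized stochastic integral. Sampling the actions adds a martingale of size $O(\sqrt h)$, and $\zeta$ adds one of size $O(\sqrt\nu)$. By Gronwall's inequality, the final states differ by at most $K(d\sqrt h+\sqrt\nu)=o(1/d)$ in $L^2$. Since $U$ is 1-Lipschitz, the lemma follows. ∎

### 3.2 Sensitivity to the noise level

Below, sums over $i$ run from an arbitrary starting point of the chain to the end.

**Lemma 5.** *There are positive semidefinite matrices $X_i(y)$, independent of $z$ and $\nu$, such that:*

1. *under every policy, $\mathbb E\sum_ih\,\mathrm{tr}(SX_i)\le K\sqrt\lambda$;*
2. *for $\nu'\le\nu$, $\ (P_a^\nu-P_a^{\nu'})J^\nu_{i+1}\le\frac12(\nu-\nu')\,h\,\mathrm{tr}(SX_i)$;*
3. *$|\partial_\nu J_i^\nu|\le K(\sqrt\lambda+\log d)$.*

*Proof.* **Step 1: derivatives of the value.** Couple two copies of Eq. (4) through the same action and noise. Their mean squared distance grows by a factor of at most $1+Kh$ per step. Thus $J_i^\nu$ is $K$-Lipschitz in $(y,z)$. By (A1), $|P_aJ^\nu_{i+1}-P_bJ^\nu_{i+1}|\le Kh$, and therefore

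$$\pi^*(a)\ge\kappa,\qquad \mathrm{Cov}_{a\sim\pi^*}(f_a)\succeq\kappa S.\tag{7}$$

Write $P=P_{\pi^*}$, $p_i=\nabla_zJ_i^\nu$, $G_i=D_z^2J_i^\nu$ and $\bar G=PG_{i+1}$. The matrix $F=I+he_C(\nabla_zc_0)^T$ satisfies $\det F=1$ and $|F-I|\le Lh$. Differentiating Eq. (5) gives

$$
p_i=F^TPp_{i+1},\qquad G_i=F^T(\bar G-\Sigma_i)F+h\,\partial_CJ_i^\nu\,D_z^2c_0,\qquad \Sigma_i=\frac\beta h\mathrm{Cov}_{a\sim\pi^*}(P_ap_{i+1}).\tag{8}
$$

In particular, $0\le\partial_CJ_i^\nu\le1$. The variance $v_i=\mathrm{Var}_P(p_{i+1})$ satisfies

$$v_i\le P|p_{i+1}|^2-|p_i|^2+Kh,\tag{9}$$

so $\mathbb E\sum v_i\le K$ under $\pi^*$. Since $\mathrm{tr}\,\Sigma_i\le Kv_i/\nu$, Eq. (8) gives the crude bound $|G_i|\le Kd^3$.

**Step 2: a Riccati inequality.** Let $P_a^{(s)}$ be the kernel (4) with the shift of $\omega$ removed and the shift of $\zeta$ multiplied by $s\in[0,1]$. Then $P_a^{(0)}$ does not depend on $a$, and

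$$(P_a^{(1)}-P_a^{(0)})p_{i+1}=h\int_0^1P_a^{(s)}G_{i+1}\,ds\ (f_a-\bar f).$$

Each $P_a^{(s)}$ is within $K\sqrt{h/\nu}\le Kd^{-3}$ of $P$ in total variation. The integral is therefore $\bar G+O(1)$. Also, by Eq. (7),

$$|(P_a-P_a^{(1)})p_{i+1}|^2\le Kh\,\mathrm{Var}_{P_a}(p_{i+1})\le Khv_i .$$

Using $\mathrm{Cov}(A+B)\succeq\frac12\mathrm{Cov}A-\mathrm{Cov}B$ and Eq. (7) again, we obtain a constant $\kappa_1>0$ with

$$\Sigma_i\succeq2\kappa_1h\,\bar GS\bar G-K(v_i+h)I.\tag{10}$$

Set $H_i=G_i+K_1|p_i|^2I$ and $\bar H=PH_{i+1}$. For $K_1$ large, Eq. (9) absorbs the term $v_i$ in Eq. (10). Since $\bar H-\bar G$ is a bounded multiple of $I$, we have $2\bar GS\bar G\succeq\bar HS\bar H-KI$.

Define the Riccati map

$$\mathcal R(X)=X(I+\kappa_1hSX)^{-1}.$$

For symmetric $X$ with $|X|\le Kd^3$, it is symmetric and equals $X-\kappa_1hXSX+O(h)$. Thus Eq. (8) yields

$$H_i\preceq F^T\mathcal R(\bar H)F+KhI.\tag{11}$$

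**Step 3: a majorant that depends only on $y$.** Choose $B_n=K_2\lambda I\succeq H_n+I$. Going backward, define

$$
\delta_i=\max_a|(P_a-P_{\pi_0})B_{i+1}|,\qquad X_i=P_{\pi_0}B_{i+1}+\delta_iI,\qquad B_i=\mathcal R(X_i)+K_3h(1+|X_i|)I .
$$

These matrices are positive semidefinite and do not depend on $z$ or $\nu$. They satisfy $X_i\succeq P_aB_{i+1}$ for all $a$, and $0\preceq\mathcal R(X_i)\preceq X_i$. Take $K_3$ so large that $B_i\succeq F^T\mathcal R(X_i)F+KhI$, with the $K$ of Eq. (11).

For any $\pi$, put $w_i=\mathrm{Var}_{P_\pi}(B_{i+1})$. Only the $y$-marginals are involved, so $\delta_i^2\le Khw_i$. Moreover $|X_i-P_\pi B_{i+1}|\le K\delta_i$. Young's inequality gives

$$|B_i|^2\le(1+Kh)|P_\pi B_{i+1}|^2+\tfrac12w_i+Kh\le(1+Kh)P_\pi|B_{i+1}|^2-\tfrac12w_i+Kh .$$

It follows that $|B_i|,|X_i|\le K\lambda$. Under every policy, $\mathbb E\sum w_i\le K\lambda^2$, and hence $\mathbb E\sum\delta_i\le K\lambda$. Taking traces in the definition of $B_i$,

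$$\kappa_1h\,\mathrm{tr}(X_iSX_i)\le P_\pi\mathrm{tr}B_{i+1}-\mathrm{tr}B_i+K\delta_i+K\lambda h .$$

Summation gives $\mathbb E\sum h\,\mathrm{tr}(X_iSX_i)\le K\lambda$. Since $\mathrm{tr}(SX)^2\le\mathrm{tr}S\cdot\mathrm{tr}(XSX)$, the Cauchy–Schwarz inequality proves part 1.

**Step 4: a determinant potential.** We show by backward induction that $Q_i=B_i-H_i$ is positive definite. This holds for $i=n$. If it holds at $i+1$, then $X_i-\bar H\succeq PQ_{i+1}\succ0$. Eq. (11) gives

$$Q_i\succeq F^T\big(\mathcal R(X_i)-\mathcal R(\bar H)\big)F ,$$

and direct multiplication gives

$$\mathcal R(X_i)-\mathcal R(\bar H)=(I+\kappa_1hX_iS)^{-1}(X_i-\bar H)(I+\kappa_1hS\bar H)^{-1}.$$

The last matrix remains symmetric and nonsingular as the scalar $\kappa_1h$ decreases to zero. It is therefore positive definite, which completes the induction.

The matrices $X_iS$ and $S\bar H$ have real eigenvalues. Using $\det F=1$, concavity of $\log\det$, and $\log(1+x)\le x$, we find

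$$\log\det Q_i\ge P\log\det Q_{i+1}-\kappa_1h\,\mathrm{tr}\big(S(X_i+\bar H)\big).$$

Now $\log\det Q_n\ge0$ and $\log\det Q_i\le K\log d$. Sum under $\pi^*$, and use part 1 and $\bar H=\bar G+O(1)$. Together with $\bar G\preceq X_i$, this gives

$$-K(\sqrt\lambda+\log d)\le\mathbb E\sum_ih\,\mathrm{tr}(S\bar G)\le K\sqrt\lambda .$$

Finally, the heat equation gives $\partial_\nu P_a^\nu\varphi=\frac h2\mathrm{tr}(S\,P_a^\nu D_z^2\varphi)$ for a fixed function $\varphi$. Part 2 follows because $G_{i+1}\preceq B_{i+1}$. Differentiating Eq. (5) in $\nu$ gives $\partial_\nu J_i^\nu=P\,\partial_\nu J_{i+1}^\nu+\frac h2\mathrm{tr}(S\bar G)$, which proves part 3. ∎

### 3.3 One step of policy improvement

A *rule* is a possibly randomized map from $(i,y,z)$ to a distribution $\pi$. It pays $(h/\beta)\mathrm{KL}(\pi\|\pi_0)$ and draws an action from $\pi$. Its *regret* is the supremum, over all starting points, of its value minus $J^\nu$.

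**Lemma 6.** *Let $\pi'$ be greedy for $V=(V_i)$.*

1. *If $V$ is the value of a rule with regret at most $E$, then $\pi'$ has regret at most $E-\tau(1-e^{-E/\tau})$.*
2. *Suppose $|V-J^\nu|\le\tau/8$ and $V_i\le\mathcal T_\nu V_{i+1}+s_i$, where $s_i\ge0$ and $\mathbb E\sum s_i\le\tau/8$ under $\pi'$ from every starting point. Then $\pi'$ has regret at most $\tau/4$.*

*Proof.* Write $e=V-J^\nu$, $P'=P_{\pi'}$ and $r_i=(h/\beta)\mathrm{KL}(\pi'\|\pi^*)$. The excess cost of $\pi'$ is $\tilde e=\mathbb E\sum r_i$, with the expectation under $\pi'$. The variational formula (5) gives

$$\mathcal T_\nu V_{i+1}-J_i^\nu=P'e_{i+1}+r_i,\qquad r_i+\frac h\beta\mathrm{KL}(\pi^*\|\pi')=(P_{\pi^*}-P')e_{i+1}.\tag{12}$$

For part 1, we have $V_i\ge\mathcal T_\nu V_{i+1}$, so $\Delta_i=e_i-r_i-P'e_{i+1}\ge0$. The entropy inequality states that

$$P_{\pi^*}e_{i+1}\le\tau\,\mathrm{KL}(P_{\pi^*}\|P')+\tau\log P'\exp(e_{i+1}/\tau).$$

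By Eqs. (6) and (12) and $\mathrm{KL}\le\chi^2$, it implies $\exp((e_i-\Delta_i)/\tau)\le P'\exp(e_{i+1}/\tau)$. Hence

$$\exp(e_i/\tau)\le P'\exp(e_{i+1}/\tau)+\exp(E/\tau)\,\Delta_i/\tau .$$

Summing, with $\mathbb E\sum\Delta_i=e-\tilde e$, gives

$$\tilde e\le e-\tau\exp(-E/\tau)\big(\exp(e/\tau)-1\big).$$

The right side increases in $e\in[0,E]$, which proves part 1.

For part 2, Eqs. (6) and (12) give $r_i^2\le(r_i/\tau)\mathrm{Var}_{P'}e_{i+1}$. Thus $\mathrm{Var}_{P'}e_{i+1}\ge\tau r_i$. The function $u=e+\tau/8$ takes values in $[0,\tau/4]$ and satisfies $u_i\le P'u_{i+1}+r_i+s_i$. Therefore

$$u_i^2\le(P'u_{i+1})^2+\tfrac\tau2(r_i+s_i)\le P'(u_{i+1}^2)-\tfrac\tau2r_i+\tfrac\tau2s_i .$$

Summation gives $\frac\tau2\tilde e\le\tau^2/16+\tau^2/16$. ∎

### 3.4 The solver

We now prove the upper bound of Theorem 1.

**Evaluating the smoothed data.** The smoothed utility is simulated by drawing $T$. The mollified $c_0$ is computed within $n^{-3}$ by a fixed quadrature, which has polynomial size because $k\le L$. We run the solver on the chain that uses this quadrature. Eq. (6) and Lemma 6 hold for it unchanged, and $J^\nu$ and $P_aJ^\nu$ move by $O(n^{-3})$.

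**Simulated improvement.** Given a rule with value $V$, define a new rule as follows. For each action $a$, estimate $P_aV_{i+1}$ by averaging $n^{10}$ fresh simulations. Each makes one transition with action $a$ and then follows the old rule in the old rule's chain. Insert the estimates into the formula for the greedy policy.

A simulated cost has variance at most $K$, so the exponents in Eq. (5) have mean error $O(n^{-4})$. Both the resulting distribution and its relative entropy are $K$-Lipschitz in these exponents. The value of every rule is within $K$ of $U(C)$, so continuation values for different actions differ by at most $K$. Replacing the exact greedy choice one step at a time therefore changes the value by $O(n^{-3})$ in total.

One call of the new rule makes at most $n^{12}$ calls of the old rule, and does polynomial additional work.

**Initialization.** At $\nu=1$, the rule $\pi_0$ has regret at most $K$. By Lemma 6(1), a bounded number of improvements brings the regret below $\tau$. From then on, one improvement takes regret $E$ to at most $E/2+O(n^{-3})$. After $O(\log d)$ more improvements, the regret is at most $n^{-2}$.

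**Lowering the noise.** Suppose a rule has regret at most $n^{-2}$ at level $\nu$, and let $V$ be its value. Put

$$A=\sqrt\lambda+\log d,\qquad \nu'=\max\{(1-\kappa_2/A)\nu,\ d^{-3}\}.$$

Parts 3 and 2 of Lemma 5 give

$$|V-J^{\nu'}|\le K\kappa_2\nu+O(n^{-2}),\qquad V_i\le\mathcal T_{\nu'}V_{i+1}+\tfrac12(\nu-\nu')h\,\mathrm{tr}(SX_i)+O(n^{-2}).$$

By Lemma 5(1), the hypotheses of Lemma 6(2) hold at level $\nu'$ when $\kappa_2$ is small. One simulated improvement thus gives regret below the value of $\tau$ at level $\nu'$. Another $O(\log d)$ improvements restore regret $n^{-2}$.

**Total cost.** We reach $\nu=d^{-3}$ after $O(A\log d)$ levels and $O(A\log^2d)$ nested improvements. Each improvement multiplies the cost by a fixed power of $d$. By Chebyshev's inequality, $Kd^2$ runs of the last rule estimate its value within $1/(2d)$ with probability at least $2/3$. With Lemma 4, this gives $J$ within $1/d$ at cost $\exp(KA\log^3d)$. ∎

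## 4 Hard instances

Apart from the model and the constants $K,\kappa$, the notation of this section is independent of Sect. 3.

### 4.1 Games with a small memory

A *game* has $D$ rounds and memory size $M\ge2$. Put $s_0=0$. In round $j$, the player chooses $s_j\in\{0,\dots,M-1\}$. An independent uniform symbol $\xi_j$ is then revealed, from an alphabet of size at most $M$. The round is *legal* if $(s_{j-1},s_j)$ belongs to a given set $E_j(\xi_1,\dots,\xi_j)$.

A game is *positive* if some strategy is always legal. It is *negative* if every strategy has an illegal round with probability at least $1/2$. By backward induction, additional information independent of the future symbols does not help the player.

**Lemma 7.**

1. *For each $D\ge1$ there are two distributions on games with the same alphabet and the same $M\le16D^2$. One is supported on positive games and the other on negative games. Every algorithm that inspects fewer than $2^D$ of the sets $E_j(\xi_1,\dots,\xi_j)$ has the same output law under both.*
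2. *A quantified Boolean formula can be converted into a game that is positive if the formula is true and negative otherwise. The parameters $D$ and $M$ are polynomial in its length. They and the alphabet depend only on that length, and the sets $E_j$ are computable in polynomial time.*

*Proof.* For part 1, take a prime $p\in(2D,4D]$. Consider the tree of depth $D$ with children indexed by $\mathbb F_p\setminus\{0\}$. A labeling of its nodes by $\mathbb F_p$ is *valid* if, for each inner node, some affine polynomial takes the node's label at $0$ and the label of child $\xi$ at $\xi$. Choose a uniform valid labeling with root label $0$ for the first distribution, and with root label $1$ for the second.

The messages $s_j$ encode affine polynomials, so $M=p^2$. Legality means

$$s_1(0)=0,\qquad s_j(0)=s_{j-1}(\xi_{j-1})\quad(j\ge2),$$

and, in the last round, that $s_D(\xi_D)$ equals the label of the leaf reached.

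With root label $0$, sending the true polynomials is always legal. With root label $1$, a legal play starts from a false value and ends at a true one. Distinct affine polynomials agree at no more than one point. Such a play therefore has probability at most $D/(p-1)\le1/2$.

Each inspected set depends on at most one leaf label. For any set $Z$ of fewer than $2^D$ leaves, some valid labeling has root label $1$ and vanishes on $Z$. Indeed, at most one child of the root has $2^{D-1}$ or more leaves of $Z$ below it. Choose an affine polynomial equal to $1$ at $0$ and to $0$ at that child. Use zeros below that child, and multiples of inductively constructed labelings below the others.

Fix the algorithm's random seed and a transcript, and let $Z$ be the set of leaves involved. Adding the labeling just constructed is a bijection between the labelings of the two distributions that produce this transcript. This proves part 1.

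For part 2, put the formula in prenex conjunctive form. Make every variable occur at most three times, by introducing innermost existential copies joined by a cycle of implications. For such a formula, the protocol of Shamir and Shen [20, 21] has polynomially many rounds $D$ over $\mathbb F_p$, with the following properties.

- In each round, the prover sends a polynomial of degree at most three and receives a uniform field element.
- The tests of a round take polynomial time. They involve only the current polynomial, the preceding polynomial and the random elements.
- True formulas are accepted surely, and false ones with probability at most $3D/p$.

Pad with unconstrained rounds so that $D$ depends only on the length. Then take a prime $p\in(6D,12D]$ and $M=p^4$. ∎

### 4.2 Storing the memory in a running sum

We replace each round by four moves. Move $l$ chooses an integer $x_l\in S_l$ and updates $u_l=u_{l-1}+A_lx_l$, starting from $u_0=0$. The symbol $\xi_j$ is revealed after the first move of round $j$.

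| Move | $S_l$ | $A_l$ | Loss |
|---|---|---|---|
| 1 | $\{0,\dots,M-1\}$ | $M$ | $0$ |
| 2 | $\{s+Ms':(s,s')\in E_j\}\cup\{M^2\}$ | $0$ | $(u_{l-1}-x_l)^2$ |
| 3 | $\{0,\dots,M-1\}$ | $-1$ | $0$ |
| 4 | $\{0,\dots,M-1\}$ | $1-M$ | $(u_{l-1}-Mx_l)^2$ |

Suppose a round starts with $u=s\in\{0,\dots,M-1\}$ and its first move is $s'$. Zero loss at move 2 forces $(s,s')\in E_j$. By uniqueness of base-$M$ digits, zero loss at move 4 forces the last two moves to be $s$ and $s'$. The round then ends with $u=s'$.

Let $\mathcal L(x)$ be the total loss. In a positive game, the player can ensure $\mathcal L=0$. In a negative game, $\mathcal L\ge1$ with probability at least $1/2$.

Fix a large integer $m\ge\max(4D,M^2)$. On real vectors, $\mathcal L$ is a nonnegative quadratic form of operator norm at most $m^4$. The identity $u_l^2=\sum_{j\le l}(2A_ju_{j-1}x_j+A_j^2x_j^2)$ gives

$$\mathcal L(x)=\sum_l(\phi_lx_l^2+\psi_lu_{l-1}x_l),\qquad|\phi_l|\le2m^3,\quad|\psi_l|\le4m^2,\tag{13}$$

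with deterministic coefficients.

### 4.3 Making the moves independent

The moves will be successive positions of $q$, and changing $q$ has a quadratic entropy cost. This cost would distort the game. We remove the distortion by contracting each position almost to zero and then expanding it to the next one.

Let

$$\ell=\lceil12\log_2m\rceil,\qquad N=8\ell D\le m^2,\qquad\epsilon=m^{-20},\qquad\delta=m^{-15}.$$

Consider real positions $w_0=0,w_1,\dots,w_N$. Divide the indices $1,\dots,N$ into $4D$ blocks of length $2\ell$. The end $i=2\ell l$ of block $l$ is a *move time*, and we set $x_l=w_{2\ell l}$. Define

$$
\mathcal E=\sum_{\text{first halves}}2\Big(w_i-\frac{w_{i-1}}2\Big)^2+\sum_{\text{second halves}}2\Big(w_{i-1}-\frac{w_i}2\Big)^2+\sum_l\mathrm{dist}(x_l,S_l)^2+\epsilon\mathcal L(x).
$$

In a positive game, the winning move $x_l$ is known when block $l$ starts. The player can halve the position $\ell$ times, jump to $2^{1-\ell}x_l$, and then double it up to $x_l$. We call this the *honest path*. It stays in $[0,m]$, and only the jumps contribute to $\mathcal E$. Hence

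$$\mathcal E\le2m^34^{-\ell}\le2m^{-21}.\tag{14}$$

For an arbitrary path, let $\hat x_l$ be the nearest point to $x_l$ in $S_l$, with ties broken downward. Since $\mathcal L(\hat x)\le2\mathcal L(x)+2m^4|x-\hat x|^2$,

$$\mathcal E\ge\tfrac\epsilon2\,\mathcal L(\hat x).\tag{15}$$

The first two sums in $\mathcal E$ equal $\sum(w_i-w_{i-1})^2+\sum\gamma_iw_i^2$. Here $\gamma_i=2$ at block midpoints, $\gamma_i\in\{-1,-\frac12\}$ at move times, and $\gamma_i=\frac12$ elsewhere. With $\bar u_i=\sum_{2\ell l<i}A_lx_l$, Eq. (13) yields

$$\mathcal E=\sum_{i=1}^N\Big[(w_i-w_{i-1})^2+2w_i^2+4\delta b_i\bar u_iw_i+\Gamma_i(w_i)\Big].\tag{16}$$

Away from move times, $b_i=0$ and $\Gamma_i(w)=(\gamma_i-2)w^2$. At the move time $i=2\ell l$,

$$b_i=\frac{\epsilon\psi_l}{4\delta},\qquad\Gamma_i(w)=(\gamma_i-1+\epsilon\phi_l)w^2+\min_{s\in S_l}(s^2-2sw).$$

Thus $|b_i|\le m^{-3}$ and every $\Gamma_i$ is concave. Let $\tilde\Gamma_i$ agree with $\Gamma_i$ on $[-m,m]$ and continue along supporting lines outside. It is concave and $Km$-Lipschitz, and

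$$\tilde\Gamma_i\ge\Gamma_i,\qquad|\tilde\Gamma_i(w)|\le Km(m+|w|).\tag{17}$$

In Eq. (16), the first term will come from entropy, the middle two from the curvature of $U$, and the last from a concave cost.

### 4.4 Embedding the game in a diffusion

**Proposition 8.** *Let $m\ge K$. Suppose $\Lambda_*=U_r''(z_*)$ satisfies $\Lambda_*\ge1$ and $\beta\Lambda_*\ge144N^2$, and let $d\ge(m/r)^{200}$. Then the game defines a model in $\mathcal M_d$, of the special form stated in Theorem 1, such that*

$$J<J_\dagger-1/d\ \text{ for a positive game},\qquad J>J_\dagger+1/d\ \text{ for a negative game}.$$

*The threshold $J_\dagger$ does not depend on the sets $E_j$. Each evaluation of the coefficients depends on at most one of these sets.*

*Proof.* The hypotheses imply $r\le1$, $|z_*|\le2$ and $\Lambda_*r\le1$. Put

$$\eta=r^2m^{-35},\qquad\alpha=\frac{\Lambda_*\eta^2}{16N},\qquad p_*=U_r'(z_*),\qquad J_0=\tfrac14U_r(z_*)+\tfrac34U(2).$$

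**Step 1: an ideal model.** The actions are $\pm1$, and $\pi_0$ is uniform. Divide $[0,\frac12]$ into $N$ periods, each with three windows of length $1/(6N)$.

Each period has an independent signal, equal to *go*, *flat*, $+$ or $-$. The first signal other than *go* stops the system. Choose the laws so that a stop in period $i$ is of type *flat* with unconditional probability $1/(4N)$, and of type $\pm$ with unconditional probability $(1\pm b_i)/(8N)$. The probability of no stop before period $i$ is then $\Pi_i=1-(i-1)/(2N)$.

Period $i$ proceeds as follows.

1. If the system has not stopped, action $a$ moves $q$ at rate $a\,g_i(t)$. Here $g_i$ is a tent function on the first window with $\int g_i^2=8N\Pi_i/(\beta\Lambda_*)$. Its squared height is $144N^2\Pi_i/(\beta\Lambda_*)\le1$. Write $\eta w_i$ for the resulting position.
2. In the second window, the signal is revealed, together with the symbol $\xi_j$ if one is due. An independent copy of $T$ is revealed in the second window of the last period.
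3. If $i=2\ell l$ and the system has still not stopped, the cost $\delta A_lq$ is charged in the third window.

During $[\frac12,1]$, a final cost is charged. It equals

$$
\begin{cases}
z_*+rT\pm q&\text{after a stop of type }\pm,\\
2+\frac14\Lambda_*\eta^2\,\tilde\Gamma_i(q/\eta)-\zeta_iq&\text{after a flat stop in period }i,\\
2&\text{if there was no stop.}
\end{cases}
$$

Here $\zeta_i=0$ away from move times. For $i=2\ell l$,

$$\zeta_i=p_*b_i+\delta A_l\big[(1+p_*)(N-i)+2N\big]=O(m^{-3}).$$

Every control keeps $|q|\le1/12$. In the last two cases the total cost therefore exceeds $1$, so it lies where $U$ has slope one.

**Step 2: the cost of a control.** Let $\mathbb E^\circ$ denote expectation given that all signals are *go*. Everything determined by the end of the first window of period $i$ is independent of the signals of periods $i,\dots,N$. Its law given a stop of any type in period $i$ is thus its law under $\mathbb E^\circ$. At such a stop, the accumulated cost is $\eta\delta\bar u_i$.

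Define

$$R(s)=\frac4{\Lambda_*\eta^2}\big(U_r(z_*+\eta s)-U_r(z_*)-p_*\eta s\big).$$

This function is convex and nonnegative, with $R(0)=0$. By Eq. (3),

$$|R(s)-2s^2|\le2m^{-35}|s|^3.\tag{18}$$

Expand $\mathbb E\,U(C_1)$ over the time and type of the stop. The linear terms are

$$\frac\eta{4N}\,\mathbb E^\circ\Big[(1+p_*)\delta\sum_{i\le N}\bar u_i+2N\delta\bar u_{N+1}+\sum_{i\le N}(p_*b_i-\zeta_i)w_i\Big],$$

and they vanish by the choice of $\zeta_i$. What remains is

$$\mathbb E\,U(C_1)=J_0+\alpha\,\mathbb E^\circ\sum_i\Big[\sum_\pm\frac{1\pm b_i}2R(\delta\bar u_i\pm w_i)+\tilde\Gamma_i(w_i)\Big].$$

A distribution on $\{\pm1\}$ with mean $\bar a$ has relative entropy between $\bar a^2/2$ and $\bar a^2/2+\bar a^4$. By Cauchy–Schwarz, the move in period $i$ costs at least

$$\frac{\eta^2(w_i-w_{i-1})^2}{2\beta\int g_i^2}=\frac\alpha{\Pi_i}(w_i-w_{i-1})^2 .$$

This move takes place with probability $\Pi_i$. Hence every control has total cost at least $J_0+\alpha\,\mathbb E^\circ\mathcal Z$, where

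$$\mathcal Z=\sum_i\Big[(w_i-w_{i-1})^2+\sum_\pm\frac{1\pm b_i}2R(\delta\bar u_i\pm w_i)+\tilde\Gamma_i(w_i)\Big].$$

To compare this with Eq. (16), note that

$$\sum_\pm\frac{1\pm b}2\,2(\delta u\pm w)^2=2w^2+4\delta buw+2\delta^2u^2.\tag{19}$$

**Step 3: positive games.** Follow the honest path, with $\bar a(t)$ proportional to $g_i(t)$. Use $\pi_0$ at all other times and after a stop. Then $\bar a^2\le5\beta\Lambda_*\eta^2m^2=O(m^{-68})$, so the entropy bound of Step 2 is attained up to that relative error.

On the honest path, $|w_i|,|\bar u_i|\le m$. Eqs. (14), (16), (18) and (19) give $\mathcal Z=O(m^{-21})$. The total cost is at most $J_0+O(\alpha\epsilon/m)$.

**Step 4: negative games.** Let $w^*=\max_i|w_i|$, so that $\delta|\bar u_i|\le m^{-13}w^*$.

If $w^*\le m^4$, Eqs. (16)–(19) give $\mathcal Z\ge\mathcal E-O(m^{-21})$.

If $w^*>m^4$, consider an index at which the maximum is attained. Both arguments of $R$ have absolute value at least $w^*/2$. Convexity and Eq. (18) at $\pm m^4/2$ show that both values of $R$ are at least $m^4w^*/4$. By Eq. (17), $\sum\tilde\Gamma_i(w_i)\ge-Km^3w^*$. Thus $\mathcal Z\ge1$.

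Together with Eq. (15), the two cases give

$$\mathcal Z\ge\tfrac\epsilon2\,\mathbf 1\{\mathcal L(\hat x)\ge1\}-O(m^{-21}).$$

Under $\mathbb E^\circ$, each symbol is still uniform and independent of the past. The rounded moves $\hat x$ therefore form a strategy in the game of Sect. 4.2. Every control costs at least $J_0+\alpha\epsilon/4-O(\alpha\epsilon/m)$.

**Step 5: Lipschitz coefficients.** Give each signal and each symbol its own coordinate of $Y$, and give two coordinates to $T$. Set $v=r^{-8}m^{190}$ and $\sigma(t)=I+\sigma^0(t)$, with $\sigma^0$ diagonal. For a used coordinate, the entry of $\sigma^0$ is a tent on the window in which it is revealed, with squared integral $v^2$. The other entries vanish.

Then $Y=W+Y^0$, and each used coordinate of $Y^0$ is a frozen $\mathcal N(0,v^2)$ variable after its window. Generate the ideal signals and symbols from $Y^0$ by partitioning the line into intervals of the required probabilities. There are at most $4m^2$ endpoints in all. Generate $T$ as $\Phi(Y^0_1/v)-\Phi(Y^0_2/v)$ from its two coordinates, where $\Phi$ is the normal distribution function.

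The actual coefficients are obtained by three modifications.

- Spread each charge over its time interval with a tent of unit integral.
- Read the revealed signals, the revealed symbols and $T$ from the current $y$. Multiply $g$ and $c_0$ by $\min(1,\Delta)$, where $\Delta$ is the least distance from a revealed signal or symbol coordinate to one of its endpoints.
- In $c_0$, replace $q$ by a smooth function $\chi(q)$ that equals $q$ on $[-\frac14,\frac14]$ and satisfies $|\chi|,|\chi'|\le1$ and $|\chi''|\le3$.

We have $|g|\le1$ and $|c_0|\le16$. Both functions are 30-Lipschitz in $(y,q)$, because the cutoff vanishes where the decoded symbols change. Every charge is concave and 1-Lipschitz in $\chi(q)$, and the early charges have rate $O(N\delta m)=o(1)$. This gives (A3). The size of $\sigma^0$ and all Lipschitz constants in time are $O(vm^3)=o(d)$. Thus the model belongs to $\mathcal M_d$. The game enters its coefficients only through $\tilde\Gamma_i$, which involves at most one set $E_j(\xi_1,\dots,\xi_j)$.

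With probability $1-O(m^2/\sqrt v)$, all used coordinates of $W$ stay within $\sqrt v$ of zero, and all frozen signal and symbol coordinates of $Y^0$ are farther than $1+\sqrt v$ from their endpoints. On this event, under any control, the actual and ideal models differ only by an error $O(1/\sqrt v)$ in $T$.

Total costs are bounded, so the two optimal values differ by $O(m^2/\sqrt v)=O(r^4m^{-93})$. On the other hand, $\alpha\epsilon\ge r^4m^{-92}/16$, which is much larger than both this error and $1/d$. The proposition follows with $J_\dagger=J_0+\alpha\epsilon/8$. ∎

### 4.5 Proofs of the lower bounds

*Lower bound of Theorem 1.* Put $\rho=d^{-1/700}$. Choose $r\ge\rho$ and $z_*$ with $\Lambda_*=U_r''(z_*)\ge\Lambda_U(\rho)/2$. Let $D=\lfloor\kappa\sqrt{\Lambda_*}/\log d\rfloor$, with $\kappa$ small. If $D=0$, there is nothing to prove.

Otherwise, use the games of Lemma 7(1), with $m$ the larger of $256D^4$ and the constant required by Proposition 8. Since $\Lambda_*\le1/\rho$, we have $m\le\rho^{-2}$ for large $d$. Hence $(m/r)^{200}\le\rho^{-600}\le d$. Also $N\le KD\log d$, so $\beta\Lambda_*\ge144N^2$ when $\kappa$ is small.

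By Proposition 8, an estimate of $J$ within $1/d$ distinguishes the two distributions of games. Each coefficient evaluation can be answered by inspecting at most one set. Lemma 7(1) gives $\mathcal N_U(d)\ge2^D$. ∎

*Proof of Theorem 3.* Use the games of Lemma 7(2), with $z_*=\frac12$ and $r=1/\lceil1+144N^2/\beta\rceil$. Then

$$\Lambda_*=1/r,\qquad p_*=\tfrac12,\qquad U_r(z_*)=r/6 .$$

The dimension $d=(m/r)^{200}$ is polynomial in the length of the formula, and $J_\dagger$ is an explicit rational number. The coefficients are computable in polynomial time, since each $S_l$ can be listed by testing $M^2$ pairs. By Proposition 8, an estimate of $J$ within $1/d$ decides the formula.

For the second claim, store the bits of the formula in additional coordinates with initial values $\pm v$. Read them by their signs, with the same cutoff at $0$, and treat malformed strings as a fixed false formula. Step 5 applies unchanged. We obtain one model for each formula length, whose optimal cost at these initial points decides all formulas of that length. A ReLU network of polynomial size and bit length can be evaluated there by a Boolean circuit of polynomial size. Such networks would therefore give $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. ∎

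## 5 Summary

On the class $\mathcal M_d$, the logarithm of the cost of solving the soft HJB equation is governed by the square root of the curvature of the utility. The claim of [1] that distributional control is no harder than risk-neutral control holds up to quasi-polynomial cost when this curvature is bounded. It fails for the shortfall utility, for which every algorithm needs $\exp(d^{\Omega(1)})$ evaluations.

Three questions remain open. First, for bounded curvature our bound is quasi-polynomial, and we do not obtain a polynomial one. Second, the hard instances use one noiseless coordinate besides the cost, and a volatility that grows polynomially with $d$; we do not know whether hardness persists without these features. Third, we treat finite action sets and known coefficients, so the Gaussian mixture policies and the estimation from offline data in [1] are not covered.
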